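# A SHORT PROOF OF BREUER'S LOWER BOUND FOR PROPER REPLACEMENTS OF A COVERING SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a system of covering inequalities in 0–1 variables, none of which implies another. Suppose that K of them cannot be combined with any other into a single linear inequality. Breuer proved that every shorter linear system in the same variables, with the same 0–1 solutions, has at least K inequalities.

We prove this by sorting. When the variables of an inequality are listed by decreasing coefficient, at most one covering constraint forms an initial segment of the list. A single exchange shows that each of the K constraints must occur in this way. The same step gives Breuer's criterion for combining two constraints. It also raises the bound from the number of isolated vertices to the number of connected components of the graph of combinable pairs.

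## THE REPLACEMENT PROBLEM

Let $P_1,\dots,P_n$ be variables taking the values 0 and 1, and write $P(X)=\sum_{j\in X}P_j$. Fix $m\ge 1$ nonempty subsets of $\{1,\dots,n\}$, called *rows*, none of which contains another. The covering system α is

$$P(S)\ge 1\qquad\text{for every row } S. \tag{1}$$

The reduced systems of Breuer [1] are those in which every row also has at least two elements. We do not need this further condition.

Let δ be a system of $\|\delta\|$ inequalities of the form $\sum_j d_jP_j\ge d_0$, with real coefficients of either sign. We say that δ *represents* α if the two systems have the same 0–1 solutions. If also $\|\delta\|<m$, then δ is a *proper replacement* (P.R.) for α. Two rows *combine* if their two inequalities have a P.R., that is, if one inequality represents the pair. A row is *isolated* if it combines with no other row. Let K be the number of isolated rows.

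Our subject is the bound $\|\delta\|\ge K$. This is Theorem 5 of [1], which we take as the main theorem of that paper. It is proved in Sections A and B. Section C recovers the classification of pairs, Theorem 4 of [1], and strengthens the bound. No outside result is assumed.

Breuer's proof finds two infeasible vectors, belonging to two isolated rows, that violate the same inequality. It trades coordinates between them, checks that both new vectors satisfy all of α, and reaches a contradiction by adding four inequalities (Theorem 3 of [1]). Olsen, Kurz and Molinero [2, Lemma 1] use the same trade for the case K = m. When the rows also have equal size, that case is the dual form of a theorem of Zuev and Trishin, whose proof in [3] likewise starts from two points cut off by one hyperplane. The general method of pairwise conflicts appears in Jeroslow [4] and in the hiding sets of Kaibel and Weltge [5].

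The proof below treats one row at a time. It needs no conflicting pair, constructs no feasible vector, and uses no summability theorem. Its only use of the linearity of δ is to compare two coefficients.

The ingredients have precedents. Inequality (2) is Breuer's, rewritten as a combination of two rows. Exchanging a variable for one of larger weight is standard in threshold logic [6]. The closest observation is Theorem 6 of [1], which shows for K = 1 that some inequality of δ has larger coefficients on the isolated row than off it. There it comes after the lower bound and is not used to prove it. Our contribution is to let the order of the coefficients do the counting, and to extend the count to components.

## A. COMBINING TWO ROWS

**Theorem 1:** Let S and T be distinct rows with $|T\setminus S|\le 1$, and put $s=|S\setminus T|$. Then S and T combine into

$$P(S)+s\,P(T)\ge s+1. \tag{2}$$

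**Proof:** If $P(S)\ge1$ and $P(T)\ge1$, then (2) holds. If $P(T)=0$, its left side is $P(S\setminus T)\le s$. If $P(S)=0$, its left side is $s\,P(T\setminus S)\le s$. ∎

## B. THE LOWER BOUND

Let δ represent α.

**Definitions:**

1. An inequality *rejects* a set Z if it is violated by the vector that is 0 on Z and 1 elsewhere. This vector violates (1) exactly when Z contains a row. Hence

$$\text{some inequality of } \delta \text{ rejects } Z\iff Z\text{ contains a row.} \tag{3}$$

2. For each inequality of δ, fix a list of the indices $1,\dots,n$ in order of decreasing coefficient, breaking ties arbitrarily. A row *leads* the inequality if its elements form an initial segment of this list.

**Theorem 2 (Breuer):** Every system δ that represents α, and in particular every P.R. for α, satisfies $\|\delta\|\ge K$.

**Proof:** The initial segments of a list are nested and the rows are not, so at most one row leads each inequality. It therefore suffices to show that every isolated row leads some inequality.

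Let S be a row, and take an inequality of δ that rejects it. If S does not lead this inequality, then some $k\notin S$ is listed before some $j\in S$. Moving the zero from position j to position k changes the left side by $d_j-d_k\le0$. So the inequality also rejects

$$S'=(S\setminus\{j\})\cup\{k\}. \tag{4}$$

By (3), $S'$ contains a row T. Then $T\ne S$ and $T\setminus S\subseteq\{k\}$, so S and T combine by Theorem 1. Thus S is not isolated. ∎

**Corollary 1 (Breuer):** The system α has a P.R. if and only if $K<m$.

**Proof:** If $K<m$, replace two rows that combine by a single inequality. If $K=m$, Theorem 2 excludes a shorter system. ∎

## C. FURTHER USES OF THE EXCHANGE

The classification of pairs, which precedes the lower bound in [1], now follows by applying the exchange (4) to a system of two rows.

**Definition:** A P.R. consisting of one inequality with integers $d_0,\dots,d_n$ is *minimal integer* if no other such P.R. has a smaller value of $|d_0|+|d_1|+\dots+|d_n|$.

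**Theorem 3 (Breuer):** Distinct rows S and T combine if and only if $|T\setminus S|=1$ or $|S\setminus T|=1$. When $|T\setminus S|=1$, inequality (2) is a minimal integer P.R. for the pair.

**Proof:** Sufficiency is Theorem 1. Conversely, suppose one inequality represents the system whose only rows are S and T. One of these rows, say S, does not lead it. As in the proof of Theorem 2, the set (4) contains a row other than S, which must be T. Since $T\not\subseteq S$, we get $|T\setminus S|=1$.

For minimality, write $T\setminus S=\{k\}$ and $X=S\setminus T$, so that $|X|=s\ge1$. Inequality (2) has coefficient 1 on X, s at k, $s+1$ on $S\cap T$, and 0 elsewhere. Let $\sum d_jP_j\ge d_0$ be any integer P.R. for the pair, and describe vectors by the positions of their ones.

For $j\in X$, the set $\{j,k\}$ is a solution and $\{k\}$ is not, so $d_j\ge1$. Since X is not a solution, we have, for any $j\in X$,

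$$d_0\ge 1+\sum_{h\in X}d_h\ge s+1,\qquad d_k\ge d_0-d_j\ge 1+\sum_{h\in X\setminus\{j\}}d_h\ge s.$$

For $h\in S\cap T$, the set $\{h\}$ is a solution, so $d_h\ge d_0\ge s+1$. Thus each of $|d_0|,\dots,|d_n|$ is at least the corresponding number in (2). ∎

Theorem 2 counts only isolated rows. Choosing the row S more carefully lets the same argument count the others as well. We know of no earlier statement of the resulting bound.

**Definition:** Let G be the graph whose vertices are the rows, two rows being adjacent when they combine. Let c be the number of connected components of G. Each isolated row is a component, so $c\ge K$.

**Theorem 4:** Every system δ that represents α satisfies $\|\delta\|\ge c$.

**Proof:** At most one row leads each inequality, so it suffices to find a leading row in each component C. Let r be the least size of a row in C. Fix an inequality of δ that rejects some row of C of size r, and number the variables in the order of its list. Among the rows of C of size r that it rejects, choose S with the least sum of indices.

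Suppose S does not lead this inequality. The proof of Theorem 2 gives a set $S'$ as in (4), with $k<j$, that is rejected by the same inequality and contains a row T adjacent to S. Then $T\in C$, so $|T|\ge r=|S'|$ and hence $T=S'$. But T has a smaller sum of indices than S, contrary to the choice of S. ∎

**Corollary 2:** Every P.R. for α has at least $K+1$ inequalities.

**Proof:** If a P.R. exists, then $K<m$ by Corollary 1. So G has a component besides its K isolated vertices, and Theorem 4 applies. ∎

**Example:** Take q copies, on disjoint sets of variables, of the system with rows $\{1,2\}$, $\{2,3\}$, $\{1,3\}$. By Theorem 3, two rows combine exactly when they belong to the same copy. Thus $K=0$ and $c=q$. As noted in [1], one copy is represented by $P_1+P_2+P_3\ge2$. So q inequalities suffice, and the bound of Theorem 4 is attained.

The bound is not always attained. The rows $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ give $c=1$. A single inequality representing them would reject $\{1,2\}$ but not $\{1,3\}$, forcing $d_2>d_3$. It would also reject $\{3,4\}$ but not $\{2,4\}$, forcing $d_3>d_2$.
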